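# Nearly Optimal Mixed-Precision Method for Computing $f(A)b$ with Hermitian or Contractive $A$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial method of degree $m$ computes $f(A)b$ to $d$ digits with $m$ products of about $d$ digits each, and lowering the precision as the terms decay typically saves only a constant factor. We derive an error-feedback scheme that replaces the total $md$ by a sum. Let $A$ be an $n\times n$ contraction or Hermitian contraction, let $\rho_k$ be the error of best rational approximation of type $(k,k)$ to $f$ on the unit disc or on $[-1,1]$, respectively, and let $S=\sum_k\log_2^+(2^d\rho_k)$. When products with rounded vectors are exact, the scheme still uses $m$ products, and their operands have at most $S+O(m\log(mn))$ digits in total. For $n\ge5m^2d^2$, every deterministic method that accesses $A$ only through such products needs $S-O(m\log m)$ digits. When the products are inexact, $O((m+S)\log m)$ digits suffice, and the logarithm cannot be removed in general. For $e^{-\kappa A}b$ with $0\preceq A\preceq I$ and $\kappa\ge d$, the total falls from order $d\sqrt{\kappa d}$ to $O((\sqrt{\kappa d}+d^2)\log\kappa)$. For sparse matrices with short entries the gain carries over to the bit complexity, given precomputed tables and sufficiently large $m$ and $n$.

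**Key words.** matrix function, polynomial of matrices, mixed-precision algorithm, arbitrary precision arithmetic, noise shaping, rational approximation, bit complexity

**MSC codes.** 65F60, 65G50, 65Y20, 41A20

## 1. Introduction

Horner's method and the Chebyshev recurrence evaluate a polynomial of degree $m$ in a matrix $A$ with $m$ multiplications by $A$, and they underlie many algorithms for the action $f(A)b$ of a matrix function. In arbitrary precision arithmetic the price of a multiplication depends on its precision, so a natural measure of cost is the number of digits summed over all products. An evaluation to $d$ digits in one fixed precision costs about $md$.

Liu [15] uses this measure for mixed-precision versions of Horner's method and of the Paterson–Stockmeyer method [19], in which a product is formed in low precision when the terms that depend on it are small. For Taylor approximants of the exponential he reports savings of about 20% to 40%. The relaxation strategies of inexact Krylov methods [8], [21], [23] rest on the same principle. If $E_k$ is the error of best polynomial approximation of degree $k$ to $f$ and $\varepsilon=2^{-d}$, the principle leads to the idealized cost

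$$T_{\rm dec}=\sum_{k\ge0}\log^+(E_k/\varepsilon).\tag{1.1}$$

This is at least $d/2$ times the degree needed for $d/2$ digits, so for the usual functions it is still of order $md$. The finite precision analysis of the Lanczos method in [17] likewise asks for order $d$ digits in every step. For linear systems one can do much better by iterative refinement or lifting [9], [13], but these methods use a residual, which a general function does not have.

In this work we determine, up to logarithmic factors, the least cost of computing $f(A)b$ from products with $A$, when $A$ ranges over the contractions or over the Hermitian contractions. The answer is obtained from (1.1) by *replacing polynomial approximation with rational approximation*, although no linear system is solved. With $\rho_k$ the error of best rational approximation of type $(k,k)$, put

$$S=\sum_{k\ge0}\log^+(\rho_k/\varepsilon).\tag{1.2}$$

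If the vectors are rounded and then multiplied exactly, the optimal cost is $S$ up to an additive $O(m\log(mn))$, and it is attained without increasing the number of products. If the products themselves are inexact, the cost $O((m+S)\log m)$ is attainable. Our lower bounds are for deterministic algorithms and dimension $n\ge5m^2d^2$. They do not apply to methods that multiply by computed powers of $A$, as the Paterson–Stockmeyer method does.

The gain is unbounded for functions that rational functions approximate much better than polynomials do. For $e^{-\kappa A}b$ with $0\preceq A\preceq I$, for example, all but $O(d^2)$ of the products need only $O(\log m)$ digits, however large $\kappa$ is.

Our idea is to let the intermediate vectors be inaccurate and to make their errors cancel in the final sum. The errors reach that sum only through a Hankel matrix of the polynomial coefficients. We therefore perturb each new vector so as to steer the sequence of errors towards the numerical null space of this matrix.

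The ingredients have precedents. Steering errors in this way is noise shaping, as in sigma–delta modulation [11]. Rounding with feedback from a Cholesky factor is Babai's nearest plane method [3], which is used to quantize neural networks [5], also with precisions chosen from the diagonal of the factor [14]. Mullis and Roberts [16] related the word lengths of scalar digital filters to what are now called Hankel singular values. The closest work on matrix polynomials concerns quantized graph filters [4], for which feedback of locally stored errors has been shown to reduce the noise [25]. To our knowledge, neither the cost (1.2) nor a lower bound on the total digits of arbitrary algorithms for $f(A)b$ appears in this literature.

Section 2 contains the error analysis and the evaluation scheme, and Section 3 the lower bounds. Inexact products are treated in Section 4. In Section 5 we count all bit operations, including those of the feedback. Section 6 applies the results to the exponential and the inverse square root, and Section 7 concludes.

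Digits are binary, $\log=\log_2$, and $\log^+x=\max(0,\log x)$. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\Omega$ for the maximum norm on $\Omega$, and $L(J,P)$ for the submatrix of $L$ with rows $J$ and columns $P$.

## 2. Error analysis and evaluation scheme

We treat two classes of *admissible* matrices $A\in\mathbb C^{n\times n}$ together.

* **(C)** $\|A\|\le1$. Here $\Omega$ is the closed unit disc and $(\alpha,\beta)=(1,0)$.
* **(H)** $A=A^*$ and $\|A\|\le1$. Here $\Omega=[-1,1]$ and $(\alpha,\beta)=(2,1)$.

The function $f$ is continuous on $\Omega$ and analytic in its interior, and we normalize by $\|f\|_\Omega\le1$ and $\|b\|\le1$. Every such function satisfies $\|f(A)\|\le\|f\|_\Omega$, by von Neumann's inequality or the spectral theorem. The errors $E_k$ and $\rho_k$ are measured on $\Omega$, and rational approximants have no poles in $\Omega$. For a positive integer $d$, let $\varepsilon=2^{-d}$ and

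$$m=\min\{k:E_k\le\varepsilon\},\qquad r=\min\{k:\rho_k\le\varepsilon\}.$$

We assume $m\ge2$. Then $1\le r\le m$ and $S\le rd$.

An *algorithm* is deterministic, knows $f$, $d$, and $b$, and learns about $A$ only through products, which it may choose adaptively. We consider two kinds of product of cost $t$, where $t$ is a positive integer.

* **Short operands.** The algorithm receives $Av$ exactly. The operand $v$ must be a scalar multiple of a vector whose real and imaginary parts are integers of modulus less than $2^{t-1}$. This describes a matrix stored in low precision, or a vector that has to be communicated.
* **Inexact products.** The operand $v$ is arbitrary, and the algorithm receives some $\hat y$ with $\|\hat y-Av\|\le2^{-t}\|v\|$. A floating-point product with $t+O(\log n)$ digits meets this bound, including the rounding of $A$ and $v$.

The *cost* of an algorithm is the sum of the $t$, and its *error* is the distance of its output from $f(A)b$, both in the worst case. Other operations are not charged until Section 5.

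### 2.1. Hankel matrices and rational approximation

Define $\varphi_{-1}=0$, $\varphi_0=1$, and $\varphi_k(z)=\alpha z\varphi_{k-1}(z)-\beta\varphi_{k-2}(z)$. These are the monomials in case (C) and the Chebyshev polynomials of the second kind in case (H), so $\|\varphi_k(A)\|\le k+1$. Fix

$$p=\sum_{k=0}^mc_k\varphi_k,\qquad\|f-p\|_\Omega\le\varepsilon,$$

and put $c_k=0$ for $k>m$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $H=(c_{i+j+1})_{i,j=0}^{m-1}$, and set

$$h(\delta)=\sum_{j=1}^m\log^+(\sigma_j/\delta).$$

The next lemma follows from the classical theory of Hankel operators. Its proof is given in Appendix A.

**Lemma 2.1.** *If $\delta\ge4\varepsilon$, then at most $r$ of the $\sigma_j$ exceed $\delta$, and*

$$S-r\log(31m^2\delta/\varepsilon)\le h(\delta)\le S.$$

Fix $\delta\ge4\varepsilon$, and let $V_j$ be the right singular vectors of $H$. Let $W\in\mathbb C^{r\times m}$ have the rows $(\sigma_j^2/\delta^2-1)^{1/2}V_j^*$ for $\sigma_j>\delta$, and zero rows otherwise. Cholesky factorization in reversed order gives a lower triangular $L$ with positive diagonal, indexed by $0,\dots,m-1$, such that

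$$L^*L=I+W^*W.\tag{2.1}$$

The matrix (2.1) has eigenvectors $V_j$ and eigenvalues $\max(1,\sigma_j/\delta)^2$. Hence

$$\|L^{-1}\|\le1,\qquad\|HL^{-1}\|\le\delta,\qquad\sum_{k=0}^{m-1}\log L_{kk}=h(\delta).\tag{2.2}$$

If $J$ is an interval of indices, then $L(J,J)^{-1}$ is a submatrix of $L^{-1}$. Therefore

$$\text{all singular values of }L(J,J)\text{ are at least }1,\tag{2.3}$$

and in particular $L_{kk}\ge1$.

### 2.2. Propagation of errors

Given any vectors $v_0,\dots,v_{m-1}$, put $v_{-2}=v_{-1}=0$ and

$$x_0=b,\qquad x_k=\alpha Av_{k-1}-\beta v_{k-2}\quad(1\le k\le m),\qquad y=\sum_{k=0}^mc_kx_k.\tag{2.4}$$

Let $\eta_k=v_k-x_k$ be the defect at step $k$, and let $\eta\in\mathbb C^{m\times n}$ have the rows $\eta_k^T$. Set

$$\tau=\frac{\varepsilon}{4m^2\delta}\le\frac1{16m^2}.$$

**Lemma 2.2.** *If rows $0,\dots,k$ of $L\eta$ have norm at most $\tau$, then $\sum_{i\le k}\|\eta_i\|^2\le m\tau^2$ and $\|v_k\|\le2m$. If all rows of $L\eta$ have norm at most $\tau$, then $\|y-p(A)b\|\le\varepsilon/2$.*

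*Proof.* The bound on the defects follows from (2.3) with $J=\{0,\dots,k\}$. Induction on (2.4) gives

$$x_k=\varphi_k(A)b+\sum_{i<k}\varphi_{k-i}(A)\eta_i.$$

Thus $\|v_k\|\le(k+1)\bigl(1+\sum_{i\le k}\|\eta_i\|\bigr)\le m(1+m\tau)\le2m$. Summing with the weights $c_k$ gives

$$y-p(A)b=\sum_{j=0}^{m-1}\varphi_{j+1}(A)\sum_{i=0}^{m-1}c_{i+j+1}\eta_i.$$

The inner sums are the rows of $H\eta$, and $\|H\eta\|_F\le\delta\|L\eta\|_F\le\delta\sqrt m\,\tau$ by (2.2). By the Cauchy–Schwarz inequality the error is at most $m(m+1)\delta\tau\le\varepsilon/2$. ∎

### 2.3. The mixed-precision algorithm

For $\delta=4\varepsilon$ the tolerance $\tau=1/(16m^2)$ does not involve $d$. Since $L$ is triangular, the conditions of Lemma 2.2 can be met one row at a time.

**Algorithm 2.1** (error-feedback evaluation with short operands). Take $\delta=4\varepsilon$, and let $\omega_k$ be the largest power of 2 not exceeding $\tau/(\sqrt n\,L_{kk})$.

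1. Set $x_0=b$ and $v_{-1}=0$.
2. For $k=0,\dots,m-1$:
   * set $g_k=-L_{kk}^{-1}\sum_{i<k}L_{ki}\eta_i$;
   * obtain $v_k$ by rounding the real and imaginary parts of $x_k+g_k$ to the nearest multiples of $\omega_k$;
   * set $\eta_k=v_k-x_k$ and $x_{k+1}=\alpha Av_k-\beta v_{k-1}$.
3. Return $y=\sum_{k=0}^mc_kx_k$.

**Theorem 2.3.** *For admissible matrices, Algorithm 2.1 has error at most $2\varepsilon$. It uses $m$ products with short operands, and its cost is at most*

$$S+m\left(3\log m+\tfrac12\log n+8\right).$$

*Proof.* Row $k$ of $L\eta$ is the transpose of $L_{kk}(v_k-x_k-g_k)$, so its norm is at most $L_{kk}\sqrt n\,\omega_k\le\tau$. Lemma 2.2 gives $\|y-f(A)b\|\le3\varepsilon/2$ and $\|v_k\|\le2m$.

The real and imaginary parts of $v_k/\omega_k$ are therefore integers of modulus at most $2m/\omega_k<64m^3\sqrt n\,L_{kk}$. So $v_k$ has at most $\log L_{kk}+3\log m+\frac12\log n+8$ digits. Sum over $k$ and use (2.2) and Lemma 2.1. ∎

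The defects need not all be stored. Let $J$ be an interval of indices, $P$ the set of indices that precede it, and $F$ the complement of $P$. Write $W_P$ and $W_F$ for the corresponding columns of $W$. Since $L(P,F)=0$, equation (2.1) gives

$$L(F,F)^*L(F,P)=W_F^*W_P,\qquad L(F,F)^*L(F,F)=I+W_F^*W_F.$$

Hence $L(F,P)=ZW_P$, where $Z=L(F,F)^{-*}W_F^*$ has norm at most 1. With $K_J=L(J,J)^{-1}Z(J,:)$ we obtain

$$L(J,J)^{-1}L(J,P)\,\eta(P,:)=K_JY,\qquad Y=W_P\,\eta(P,:),\qquad\|K_J\|\le1.\tag{2.5}$$

Taking $J=\{k\}$ shows that $g_k$ depends only on the $r\times n$ matrix $Y$, which receives a rank-one update in each step. The algorithm thus needs $r+O(1)$ stored vectors and $O(r)$ high-precision vector updates per step. A multi-shift solver with $r$ poles has an overhead of the same order [12].

## 3. Optimality of the evaluation scheme

### 3.1. The number of digits

We show that the operands of a correct algorithm must nearly span certain vectors that depend on $A$. For a random $A$, short operands generate too few subspaces to do so. The last step is a covering argument of the kind used in rate–distortion theory. Put

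$$\delta_*=48m^3\varepsilon.$$

**Theorem 3.1.** *Let $n\ge5m^2d^2$. In either class, every algorithm with short operands and error at most $2\varepsilon$ has cost*

$$T\ge h(\delta_*)-r\ge S-r(5\log m+12).$$

*The same holds if the operands of cost $t$ are instead the scalar multiples of any fixed set of at most $2^{2nt}$ vectors.*

*Proof.* The second inequality follows from Lemma 2.1. For the first, write $h=h(\delta_*)$ and $N=md$. We may assume $T\le h$, so that $T\le h\le S\le N$.

*The inputs.* For $i=1,\dots,m$ let

$$\lambda_i=\Bigl(1-\frac1{2m^2}\Bigr)e^{2\pi\mathrm i\,i/m}\ \text{ in case (C)},\qquad\lambda_i=\cos\frac{i\pi}{m+1}\ \text{ in case (H)}.$$

In both cases $|\lambda_i|\le1-1/(2m^2)$. Consider the $m\times m$ matrix $\Phi=(\varphi_j(\lambda_i))$, $0\le j<m$. In case (C) it is a Fourier matrix with columns scaled by factors of at least $1/2$. In case (H) it is a sine transform matrix with rows scaled by factors of at least 1. In both cases $\sigma_{\min}(\Phi)\ge\sqrt m/2$.

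The generating function $\sum_k\varphi_k(z)\zeta^k=(1-\alpha z\zeta+\beta\zeta^2)^{-1}$ shows that the divided difference of $p$ is

$$p[z,z']=\alpha\sum_{i,j}c_{i+j+1}\varphi_i(z)\varphi_j(z').$$

So the matrix $\Theta=(p[\lambda_i,\lambda_j])$ equals $\alpha\Phi H\Phi^T$, and

$$\sigma_j(\Theta)\ge m\sigma_j/4.\tag{3.1}$$

Let $D$ be an $n\times n$ diagonal matrix whose entries are the $\lambda_i$, each repeated at least $\lfloor n/m\rfloor\ge N+2$ times, beginning with $\lambda_1,\dots,\lambda_m$. For a unitary $Q$, let $B$ consist of its first $m$ columns, and take

$$A=QDQ^*,\qquad b=m^{-1/2}B(1,\dots,1)^T.$$

Let $y$ be the output on this input, $X$ the span of the operands, and $\Pi$ the orthogonal projector onto $X^\perp$. Note that $\dim X\le T\le N$.

*What the operands must span.* Fix $i$. By the choice of multiplicities there is a unit eigenvector $x$ for $\lambda_i$ that is orthogonal to $X$ and to the $i$th column of $B$. Since $A$ is normal, $x^*A=\lambda_ix^*$ and $x^*B=0$.

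For a unit vector $v\perp X$ put $\Delta=xv^*+vx^*$. If $s$ is real and $|s|\le1/(4m^2)$, then $A+s\Delta$ is admissible and agrees with $A$ on $X$. The algorithm returns the same $y$ for this matrix. Hence the polynomial

$$\psi(s)=x^*\bigl(p(A+s\Delta)b-y\bigr),$$

of degree at most $m$, is bounded by $3\varepsilon$ on this interval. Bernstein's inequality gives $|\psi'(0)|\le12m^3\varepsilon$. On the other hand, differentiating each power of $A+s\Delta$ gives

$$\psi'(0)=x^*\Delta\,p[\lambda_i,A]\,b=m^{-1/2}x^*\Delta B\,\Theta(:,i)=m^{-1/2}v^*B\,\Theta(:,i).$$

As $v$ and $i$ were arbitrary, $\|\Pi B\Theta\|\le12m^4\varepsilon$. Let $q_j$ be the image under $B$ of the $j$th left singular vector of $\Theta$. By (3.1),

$$\operatorname{dist}(q_j,X)\le\delta_*/\sigma_j\qquad\text{whenever }\sigma_j>\delta_*.\tag{3.2}$$

*Counting.* Let $Q$ be Haar distributed, so that $q_1,\dots,q_m$ is a uniformly distributed orthonormal frame. We bound the probability of (3.2) for a *fixed* subspace $X$ of dimension at most $N$.

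Given $q_1,\dots,q_{j-1}$, the vector $q_j$ is uniform on the unit sphere of their orthogonal complement, which has dimension $n'>n-m$. Project $X$ onto this complement and enlarge the result to dimension $N$. This does not increase the distance from $q_j$. The squared distance to the new subspace has the beta distribution with parameters $n'-N$ and $N$. So for $0\le\xi\le1$ the conditional probability that $\operatorname{dist}(q_j,X)\le\xi$ is at most

$$\binom{n'-1}{N-1}\xi^{2(n'-N)}\le2^n\xi^{2(n-m-N)}.$$

At most $r$ indices occur in (3.2), so (3.2) has probability at most $2^{nr-2(n-m-N)h}$.

There are $2^T$ sequences of positive integers with sum at most $T$. Each allows at most $2^{2nT}$ sequences of operands, up to scaling. Every $Q$ satisfies (3.2) for one of the resulting subspaces, so the union bound gives

$$(2n+1)T+nr\ge2(n-m-N)h.$$

Therefore $2n(h-T)\le nr+T+2(m+N)h\le nr+5N^2\le2nr$. ∎

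Theorems 2.3 and 3.1 determine the optimal cost, with its leading constant, whenever $n\ge5m^2d^2$ and $m\log(mn)=o(S)$.

### 3.2. The number of products

We use a resisting oracle in the style of Nemirovsky [18], in a form that also serves in Section 4.

**Lemma 3.2.** *Let $D$ be an admissible operator on a finite-dimensional inner product space $\mathcal G$, let $\xi\in\mathcal G$ be a unit vector, and let $\|D_t-D\|\le2^{-t}$ for all $t\ge1$. Suppose that an algorithm with inexact products has error at most $\varepsilon$ and always makes at most $N$ products, where $n\ge(N+2)\dim\mathcal G$. Then it has a run, with precisions $t_1,\dots,t_K$, such that*

$$\operatorname{dist}(f(D)\xi,\mathcal K_K)\le\varepsilon,\qquad\mathcal K_0=\operatorname{span}\{\xi\},\quad\mathcal K_k=\mathcal K_{k-1}+D_{t_k}\mathcal K_{k-1}.$$

*If $D_t=D$ for all $t$, the same holds with short operands.*

*Proof.* Take $N+2$ orthogonal copies of $\mathcal G$, numbered from 0, and pad their sum to dimension $n$. Let $D$ and $D_t$ act on each copy, and as zero on the padding. Fix a unit vector $b$. We build an isometry $\Psi$ from a growing subspace of $\mathbb C^n$ into this space, starting with $\Psi b=\xi$ in copy 0. After $k$ products its range will lie in the sum of the spaces $\mathcal K_k$ in copies $0,\dots,k$.

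Let $v$ be the $k$th operand. If $v$ is outside the domain of $\Psi$, map its normalized component orthogonal to the domain to $\xi$ in copy $k$. If $D_{t_k}\Psi v$ is then outside the range, extend $\Psi$ isometrically by one dimension so that the range contains it. Answer $\Psi^{-1}D_{t_k}\Psi v$.

At any stage $\Psi$ extends to a unitary map, and all answers are valid for the admissible matrix $A=\Psi^{-1}D\Psi$. They are exact if $D_t=D$. So the algorithm stops after some $K\le N$ products. Add its output $y$ to the domain in the same way as an operand, using copy $K+1$, and extend $\Psi$ to a unitary map. In copy 0 the component of $\Psi y$ lies in $\mathcal K_K$, while that of $\Psi f(A)b$ is $f(D)\xi$. ∎

**Corollary 3.3.** *If $n\ge5m^2$, every algorithm with error at most $\varepsilon$, with either kind of product, makes at least $m$ products in the worst case.*

*Proof.* By the characterization of best uniform approximation [20], there is a probability measure $\mu$ on at most $2m+1$ points of $\Omega$ such that the $L^2(\mu)$ distance from $f$ to the polynomials of degree less than $m$ is $E_{m-1}>\varepsilon$. Suppose that $m-1$ products suffice. Apply Lemma 3.2 with $\mathcal G=L^2(\mu)$, $\xi=1$, $N=m-1$, and $D_t=D$ equal to multiplication by $z$. The space $\mathcal K_K$ consists of polynomials of degree less than $m$, which is a contradiction. ∎

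## 4. A mixed-precision algorithm for inexact products

With inexact products the defects $\eta_k$ are unknown, and measuring each of them accurately would cost $md$ again. The feedback, however, needs only a few linear combinations of them to high accuracy. We obtain these by a recursive splitting like that of relaxed multiplication of power series [24].

**Theorem 4.1.** *For admissible matrices there is an algorithm with inexact products that has error at most $2\varepsilon$ and cost $O((m+S)\log m)$. It makes at most $m+2S$ products, and all but at most $3S+1$ of them have $O(\log m)$ digits. If $n\ge5m^2d^2$, its cost is at most $O(\log m)$ times that of any algorithm with inexact products and error at most $\varepsilon$. The implied constants are absolute.*

*Proof.* Take $\delta=\delta_*$, so that $\tau=1/(192m^5)$, and put $h=h(\delta_*)\le S$. Row $k$ of $L\eta$ is the transpose of

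$$\sum_{i\le k}L_{ki}(v_i+\beta v_{i-2})-L_{k0}b-\alpha A\sum_{i\le k}L_{ki}v_{i-1}.$$

Suppose that, knowing $v_0,\dots,v_{k-1}$, we can find $z_k$ with

$$\Bigl\|z_k-A\sum_{i\le k}L_{ki}v_{i-1}\Bigr\|\le\tau/2.\tag{4.1}$$

We then define $v_k$ by $\sum_{i\le k}L_{ki}(v_i+\beta v_{i-2})=L_{k0}b+\alpha z_k$, and row $k$ has norm at most $\tau$. By induction and Lemma 2.2 we may assume $\|v_i\|\le2m$ for $i<k$ when proving (4.1).

*Splitting $L$.* Bisect $\{0,\dots,m-1\}$ recursively, which takes $\lceil\log m\rceil$ levels. An interval $J$ with first half $J_1$ and second half $J_2$ gives a block $L(J_2,J_1)$, and these blocks tile the strictly lower triangle of $L$. From the singular value decomposition of each block, extract the terms whose singular value exceeds $m$. This gives

$$L=\widetilde L+\sum_\gamma s_\gamma a_\gamma\tilde a_\gamma^T,\qquad s_\gamma>m.$$

Here $a_\gamma$ and $\tilde a_\gamma$ are unit vectors supported in the corresponding $J_2$ and $J_1$. The matrix $\widetilde L$ is lower triangular, has the same diagonal as $L$, and has off-diagonal entries of modulus at most $m$.

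The singular values of $L(J_2,J_1)$ are bounded by the corresponding ones of $L(J,J)$. By (2.3), the sum of $\log s_\gamma$ over this block is therefore at most $\log\det L(J,J)=\sum_{k\in J}\log L_{kk}$. Each level contributes at most $h$, so

$$\sum_\gamma\log s_\gamma\le h\lceil\log m\rceil.\tag{4.2}$$

Since $s_\gamma>m$, there are at most $2h$ terms.

*The products.* Let $u=\tau/(8m^3)$. Put $\hat y_0=0$, and for $1\le i<m$ compute $\hat y_i\approx Av_{i-1}$ with $\lceil\log(L_{ii}/u)\rceil$ digits. For each $\gamma$ compute $\tilde y_\gamma\approx A\sum_i\tilde a_{\gamma,i}v_{i-1}$ with $\lceil\log(s_\gamma/u)\rceil$ digits. Each product is formed once, as soon as its operand is known. Set

$$z_k=\sum_{i\le k}\widetilde L_{ki}\hat y_i+\sum_\gamma s_\gamma a_{\gamma,k}\tilde y_\gamma.$$

If $a_{\gamma,k}\ne0$, the support of $\tilde a_\gamma$ precedes $k$, so $z_k$ is available when it is needed.

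The error in the first sum is at most $2mu(1+m(m-1))\le2m^3u$. The second sum has at most $m$ nonzero terms, because the intervals $J_1$ for which $k\in J_2$ are disjoint. Each of these terms has error at most $2m^{3/2}u$. The total is at most $4m^3u=\tau/2$, which proves (4.1).

To form the output, write (2.4) as

$$y=c_0b+\alpha A\sum_{k=1}^mc_kv_{k-1}-\beta\sum_{k=1}^mc_kv_{k-2}.$$

Since $(c_1,\dots,c_m)$ is a row of $H$, the operand here has norm at most $2m^{3/2}\sigma_1$. One product with $\lceil\log^+(\sigma_1/\delta)+\log(1/u)\rceil$ digits gives $y$ with error at most $4m^{3/2}\delta u\le\varepsilon/2$. By Lemma 2.2 the total error is at most $2\varepsilon$.

*The cost.* There are at most $m+2h$ products, and $\log(1/u)=O(\log m)$. By (2.2) and (4.2), the cost is

$$O((m+h)\log m).\tag{4.3}$$

At most $h$ indices have $L_{ii}>2$. Apart from these, the terms $\gamma$, and the last product, every product has $O(\log m)$ digits.

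*The comparison.* Consider any algorithm with inexact products, error at most $\varepsilon$, and cost $T$. Corollary 3.3 gives $T\ge m$. The unit sphere of $\mathbb C^n$ has a $2^{-t}$-net of at most $(1+2^{t+1})^{2n}\le2^{2n(t+2)}$ points. If $\hat v$ is a net point nearest to $v/\|v\|$, then $\|v\|A\hat v$ is a valid inexact product of cost $t$. Answering in this way gives an algorithm of cost at most $3T$ in the sense of the last sentence of Theorem 3.1. Thus $3T\ge h-r\ge h-m$, and $5T\ge m+h$. Compare this with (4.3). ∎

The logarithm in the bound $O((m+S)\log m)$ is needed even for a well-conditioned linear system.

**Theorem 4.2.** *In case (C), let $f(z)=1/(2-z)$ and $d\ge4$, so that $m+S\le2d$. For sufficiently large $n$, every algorithm with inexact products and error at most $\varepsilon$ has cost at least $\frac13(d-1)\lfloor\log d\rfloor-d$.*

*Proof.* Truncating the Taylor series gives $m\le d$, and $r=1$ gives $S\le d$. We may assume that the cost, and hence the number of products, is at most $N=d^2$.

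Let $q=\lfloor\log d\rfloor$. Let $\mathcal G$ be the space of polynomials in $z_1,\dots,z_q$ of total degree at most $N+1$, with the monomials orthonormal. Let $Z_j$ be multiplication by $z_j$ followed by truncation, and put

$$D=\sum_{j=1}^q2^{-2^j}Z_j.$$

Let $D_t$ consist of the terms with $2^j\le t$. Then $\|D\|\le1/2$ and $\|D-D_t\|\le2^{-t}$.

Apply Lemma 3.2 with $\xi=1$, and let $N_j$ be the number of products in the resulting run that have at least $2^j$ digits. Every element of $\mathcal K_K$ has degree at most $N_j$ in $z_j$. The coefficient of $z_j^k$ in $f(D)\xi$ is $2^{-1-k(2^j+1)}$ for $k\le N+1$. Taking $k=N_j+1$ gives $(N_j+1)(2^j+1)\ge d-1$. Hence

$$\sum_kt_k\ge\sum_{j=1}^q2^{j-1}N_j\ge\sum_{j=1}^q\Bigl(\frac{d-1}3-2^{j-1}\Bigr)\ge\frac{q(d-1)}3-d.\qquad∎$$

## 5. Bit complexity for sparse matrices

For a very sparse matrix, the high-precision vector updates of Algorithm 2.1 can cost more than the products. We now show that this overhead can be removed asymptotically by applying the feedback in blocks.

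We use Coppersmith's theorem [7] that multiplication of an $M\times M^{1/6}$ matrix by an $M^{1/6}\times M$ matrix has exponent 2. The same then holds for every permutation of the three dimensions. Thus, for each $\theta'>0$, recursion on a fixed bilinear algorithm with rational coefficients forms such a product of matrices with $\ell$-bit integer entries in $O(M^{2+\theta'})$ operations on integers of $O(\ell+\log M)$ bits.

**Theorem 5.1.** *Let $A$ be admissible, with $\nu\ge n$ stored entries whose real and imaginary parts are multiples of $2^{-w}$, where $w\ge0$ is an integer. Put*

$$\ell=w+\lceil\log(mn)\rceil,\qquad\Lambda=r+d+\ell,$$

*and let $b$ be given with $O(\Lambda)$ binary places. There is an absolute constant $c$ with the following property. For every fixed $\theta>0$, given precomputed tables that depend only on $f$, $d$, $n$, and $w$, the vector $f(A)b$ can be computed with error at most $2\varepsilon$ in*

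$$O\bigl(\nu m\ell\Lambda^\theta+(\nu+m)\Lambda^c\bigr)$$

*bit operations.*

*Proof.* We may assume $\theta\le1$. Take $\delta=4\varepsilon$ and $M=\Lambda^{12}$. We have $S\le rd\le\Lambda^2$. Also $\sigma_1\le4$ by (A.1) below, so $\|W\|\le\|L\|\le2^d$.

*Blocks.* Call an index $k$ heavy if $L_{kk}>2$. There are at most $S$ heavy indices. Partition $\{0,\dots,m-1\}$ from left to right as follows. A heavy index forms a block by itself. Any other block is the longest available interval $J$ with $|J|\le M$ and $\sum_{k\in J}\log L_{kk}\le1$.

If a block is not the last and is shorter than $M$, then the sum of $\log L_{kk}$ over the block and the next index exceeds 1. So there are at most $2S+m/M+1$ blocks. By (2.3), every block satisfies $\|L(J,J)\|\le\det L(J,J)\le2L_{kk}$ for all $k\in J$.

At the start of a block $J$, let $g_k^T$, $k\in J$, be the rows of $-K_JY$ in (2.5). Within the block, run (2.4) with $v_k=x_k+g_k+e_k$, where

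$$\|e_k\|\le\frac{\tau}{2\sqrt m\,L_{kk}}.\tag{5.1}$$

By (2.5), the rows $J$ of $L\eta$ are $L(J,J)$ times the matrix with rows $e_k^T$. They have norm at most $\tau$, so Lemma 2.2 applies. The choice $e_k=0$ in this block would give $\eta_k=g_k$, so the lemma also shows that $\|K_JY\|_F\le\sqrt m\,\tau<1/2$.

*Word lengths.* To meet (5.1), it suffices to know $g_k$ to $\log L_{kk}+O(\log(mn))$ binary places and to round $v_k$ to that many places. We compute $x_k$ and $\eta_k$ exactly.

Since $\|W\|\le2^d$, $\|K_J\|\le1$, $\|\eta\|_F\le1$, and $\|x_k\|\le6m$, we may store $W$, the $K_J$, and the $c_k$ with $O(\Lambda)$ binary places. This gives $g_k$ to the required accuracy and changes $y$ by at most $\varepsilon/2$. These rounded quantities are the tables. From them $Y$ and $y$ are accumulated exactly, with $O(\Lambda)$ bits per entry.

Call $k$ exceptional if $k\in\{0,m\}$ or if one of $k-2$, $k-1$, $k$ is heavy. There are at most $3S+2$ such indices, and their vectors have entries of $O(\Lambda)$ bits. Their recurrence steps and their contributions to $Y$ and $y$ are computed directly, as is the feedback for heavy indices. This takes $\nu\Lambda^{O(1)}$ bit operations in all. For every other index the vectors involved have entries of $O(\ell)$ bits, and a step of (2.4) takes $O(\nu\ell^{1+\theta})$ bit operations with fast integer multiplication.

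*Updating $Y$ and $y$.* After a block $J$ we must add $W_J\eta(J,:)$ to $Y$, omitting the exceptional indices. Expand the stored $W_J$ in binary as $\sum_a2^aW^{(a)}$, with $O(\Lambda)$ matrices $W^{(a)}$ whose real and imaginary parts have entries in $\{0,\pm1\}$. Stack these into a matrix with $O(\Lambda^2)=O(M^{1/6})$ rows, multiply it by $\eta(J,:)$, and recombine the results in $O(n\Lambda^3)$ bit operations. The sum $\sum_{k\in J}c_kx_k$ is treated in the same way.

*Forming $K_JY$.* For a block without a heavy index, expand the stored $K_J$ in the same way as $\sum_a2^{-a}K^{(a)}$. Then

$$K_JY=\sum_aK^{(a)}(2^{-a}Y).$$

The entries of the result have modulus less than 1, so it suffices to compute them modulo $4\mathbb Z[\mathrm i]$. As the $K^{(a)}$ are Gaussian integer matrices, we may reduce each $2^{-a}Y$ modulo $4\mathbb Z[\mathrm i]$. We may then truncate it to $O(\log(mn\Lambda))$ places, since the result is needed only to $O(\log(mn))$ places. After $O(n\Lambda^3)$ bit operations, what remains is the product of a $|J|\times O(M^{1/6})$ matrix and an $O(M^{1/6})\times n$ matrix with entries of $O(\ell+\log\Lambda)$ bits.

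*Total.* Cut the $n$ columns in these products into $\lceil n/M\rceil$ groups, and apply Coppersmith's theorem with $\theta'$ small enough. Each block then takes $O((n+M)M\ell\Lambda^\theta)$ bit operations. Multiplying by $2S+m/M+1$ and adding the cost of the recurrence gives the stated bound. ∎

The fixed-precision recurrence takes at least order $\nu md$ bit operations. When $m$ and $n$ exceed $\Lambda^c$, Theorem 5.1 replaces the factor $d$ by $\ell\Lambda^\theta$. This is an asymptotic statement: the constant $c$ is large, and fast rectangular multiplication is not a practical tool.

## 6. The matrix exponential and other functions

### 6.1. Stiff exponentials

Consider $e^{-\kappa A}b$ with $0\preceq A\preceq I$, $d$ large, and $\kappa\ge d$. This is case (H) for the matrix $2A-I$. Here $m=\Theta(\sqrt{\kappa d})$ [1], so $T_{\rm dec}$ in (1.1) has order $d\sqrt{\kappa d}$.

Rational approximants to $e^{-z}$ converge geometrically on $[0,\infty)$ [6]. Hence $r=O(d)$ and $S=O(d^2)$, uniformly in $\kappa$, and Theorem 4.1 gives the cost

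$$O\bigl((\sqrt{\kappa d}+d^2)\log\kappa\bigr).$$

For $\kappa\ge d^3$ the average precision is $O(\log\kappa)$ digits, although the result has $d$ correct digits.

### 6.2. The inverse square root

Consider $(\kappa A)^{-1/2}b$ with $\kappa^{-1}I\preceq A\preceq I$ and $\kappa\ge2$. The classical bounds of Bernstein–Akhiezer and of Zolotarev [2] give $m=O(d\sqrt\kappa)$ and $r=O(d\log\kappa)$. Fixed precision costs $O(d^2\sqrt\kappa)$, apart from guard digits. Theorem 4.1 gives

$$O\bigl((d\sqrt\kappa+d^2\log\kappa)\log(d\kappa)\bigr).$$

### 6.3. The exponential of a contraction

Let $f(z)=e^{z-1}$ in case (C). Then $\log(1/E_k)\sim k\log k$, while $\log(1/\rho_k)\sim2k\log k$ [22]. As $d\to\infty$ it follows that

$$m\sim\frac d{\log d},\qquad r\sim\frac m2,\qquad T_{\rm dec}\sim\frac{md}2,\qquad S\sim\frac{md}4.$$

By Theorems 2.3 and 3.1, for $5m^2d^2\le n\le2^{o(d)}$ the optimal cost with short operands and error $2\varepsilon$ is $(\frac14+o(1))md$. Exploiting the decay of the terms halves the fixed-precision cost, feedback halves it again, and no further factor can be gained in this model.

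### 6.4. Oscillatory exponentials

Let $f(z)=e^{\mathrm i\kappa z}$ in case (H), with $\kappa\ge d$. Taylor expansion gives $m=O(\kappa)$.

On the real line, the real part of a rational function of type $(k,k)$ has type $(2k,2k)$. If it approximates $\cos\kappa z$ on $[-1,1]$ with error less than 1, it has at least $2\lfloor\kappa/\pi\rfloor$ sign changes. Thus $\rho_k=1$ for $k<\lfloor\kappa/\pi\rfloor$, and $S\ge d\lfloor\kappa/\pi\rfloor$.

If $n\ge5m^2d^2$ and $d$ exceeds a sufficiently large multiple of $\log\kappa$, Theorem 3.1 gives a lower bound of order $md$. The net argument in the proof of Theorem 4.1 extends it to inexact products. For this function, mixed precision saves at most a constant factor.

## 7. Conclusions

We have developed a mixed-precision method for $f(A)b$ that makes rounding errors cancel instead of keeping them small. For contractions and Hermitian contractions, its cost is, up to logarithmic factors, the polynomial degree $m$ plus the sum $S$ of the digits by which the best rational approximants miss the target. For deterministic algorithms in large dimension this is optimal up to such factors, and with short operands the coefficient of $S$ is exact. The scope for low precision is thus governed by rational approximation, and it can be far larger than the decay of the coefficients suggests.

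The results are theoretical, and we report no experiments. The guard digits come from worst-case estimates and are probably pessimistic. It remains open to extend the lower bounds to randomized algorithms, to determine the cost with inexact products up to a constant factor for every $f$, and to obtain Theorem 5.1 without fast matrix multiplication.

## Appendix A. Proof of Lemma 2.1

We show that, for $0\le k<m$,

$$\sigma_{k+1}\le2(\rho_k+\varepsilon),\qquad\rho_k\le\varepsilon+30m^2\sigma_{k+1}.\tag{A.1}$$

*The first inequality.* For $g$ analytic near $\Omega$, write $g=\sum_jc_j(g)\varphi_j$ and $\Gamma(g)=(c_{i+j+1}(g))_{i,j\ge0}$. The $c_j(g)$ are consecutive Fourier coefficients of $g(e^{\mathrm i\vartheta})$ in case (C), and of $2\mathrm i\sin\vartheta\,g(\cos\vartheta)$ in case (H). So $\Gamma(g)$ is a submatrix of the matrix of a multiplication operator, and $\|\Gamma(g)\|\le2\|g\|_\Omega$.

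If $R$ has type $(k,k)$ and no poles in $\Omega$, then $\operatorname{rank}\Gamma(R)\le k$. To see this, expand $R$ in partial fractions. By the generating function of the $\varphi_j$, a pole of order $s$ contributes coefficients of the form $\zeta^j$ times a polynomial in $j$ of degree less than $s$, and hence rank at most $s$. A polynomial part of degree $s$ also contributes rank at most $s$. These orders sum to at most $k$.

Since $\Gamma(p)$ is $H$ padded with zeros, $\sigma_{k+1}\le\|\Gamma(p-R)\|\le2\|p-R\|_\Omega$. Taking the infimum over $R$ proves the inequality.

*The second inequality.* We use the following consequence of Glover's error bound [10, sect. 9], transferred to the disc by a Möbius map. If a polynomial $\sum_{j\le m}a_j\zeta^j$ has Hankel matrix $(a_{i+j+1})$ with singular values $s_1\ge\dots\ge s_m$, then some rational function of type $(k,k)$ approximates it on the closed unit disc with error at most $2ms_{k+1}$.

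Let $\tilde p(\zeta)=\sum_jc_j\zeta^j$ and $a=1+1/m$. The Hankel matrix of $\tilde p(a\zeta)$ is $aDHD$ with $D=\operatorname{diag}(1,a,\dots,a^{m-1})$, so its singular values are at most $e^2\sigma_j$. Hence there is an $R$ of type $(k,k)$ with

$$|\tilde p(\zeta)-R(\zeta)|\le15m\sigma_{k+1}\qquad\text{for }|\zeta|\le a.$$

In case (C) we have $\tilde p=p$, and the inequality follows.

In case (H), write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|=1$, and define

$$(\mathcal TG)(z)=\frac{\zeta G(\zeta)-\zeta^{-1}G(\zeta^{-1})}{\zeta-\zeta^{-1}}.$$

Then $\mathcal T\tilde p=p$. If $R=R_1/R_2$ in lowest terms, then $\mathcal TR$ has the denominator $R_2(\zeta)R_2(\zeta^{-1})$. This denominator and the corresponding numerator are symmetric Laurent polynomials of degree at most $k$. So $\mathcal TR$ has type $(k,k)$ in $z$ and has no poles in $[-1,1]$.

The value of $\mathcal T(\tilde p-R)$ is a divided difference of $\zeta(\tilde p-R)(\zeta)$ at two points of the unit circle. Cauchy's estimate on discs of radius $1/m$ bounds it by $ma\cdot15m\sigma_{k+1}\le30m^2\sigma_{k+1}$. This completes the proof of (A.1).

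*Conclusion.* If $\sigma_{k+1}>\delta\ge4\varepsilon$, the first inequality gives $\sigma_{k+1}\le4\rho_k$. Hence $k<r$ and $\sigma_{k+1}/\delta\le\rho_k/\varepsilon$. So at most $r$ singular values exceed $\delta$, and $h(\delta)\le S$. The second inequality gives

$$\rho_k/\varepsilon\le(31m^2\delta/\varepsilon)\max(1,\sigma_{k+1}/\delta).$$

Taking logarithms and summing over $k<r$ gives the lower bound on $h(\delta)$. ∎
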